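\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gL}{\mathcal{L}}

\title{Identifiability of Non-negative Contrastive Learning by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative Contrastive Learning (NCL) owes its interpretability guarantee to an identifiability theorem: if each latent class has a sample belonging to it alone, the optimal features are the rescaled class posteriors, up to order. The existing proof first uses a result on full-rank factorizations to relate any two solutions by an orthogonal matrix, and then shows that this matrix is a permutation. In this paper, we show that the first stage can be dropped. The features of the unique samples have disjoint supports, so each occupies exactly one coordinate, and inner products with them read off the features of every other sample. The complete proof is one completion of the square and one use of the pigeonhole principle. It needs no rank, matrix inverse, convex cone or external lemma. The same argument describes all solutions of wider encoders and extends to general sample spaces.
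\end{abstract}

\section{Introduction}

Rotating the features of an encoder does not change its contrastive loss, so individual coordinates need not mean anything. \citet{wang2024} proposed Non-negative Contrastive Learning (NCL), which breaks this symmetry by requiring the features to be non-negative. Their main guarantee is identifiability (their Theorem~5). In a latent class model where each class has a \emph{unique sample}, every optimal encoder outputs the rescaled class posteriors, one per coordinate.

Their proof follows the usual route to uniqueness in symmetric non-negative matrix factorization (NMF). It describes all factorizations of the co-occurrence matrix, non-negative or not, and then discards those with negative entries. We use non-negativity first, and only at the unique samples. There it pins the features to the coordinate axes, and this already determines the whole encoder. The signed factorizations never have to be described.

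The theorem is that of \citet{wang2024}, and the two elementary facts we use are classical. What we contribute is the observation that they suffice:
\begin{itemize}
\item We give a \textbf{self-contained counting proof} of the identifiability theorem, starting from the loss, with the original assumptions and conclusion (Sections~\ref{sec:optimal} and~\ref{sec:ident}).
\item We treat the two cases that the original analysis sets aside for convenience: more features than classes, and infinite sample spaces (Section~\ref{sec:ext}). The main proof does not depend on this part.
\end{itemize}

\section{Background on Non-negative Contrastive Learning}
\label{sec:background}

Let $\gX$ be a finite sample space. A positive pair $(x,x_+)$ has a symmetric joint distribution $\gP(x,x_+)$, with marginal $\gP(x)>0$ for every $x\in\gX$. A negative pair $(x,x^-)$ consists of two independent draws from the marginal. NCL minimizes the spectral contrastive loss of \citet{haochen2021},
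\begin{equation}
\gL(f)=-2\,\E_{x,x_+}f(x)^\top f(x_+)+\E_{x,x^-}\big(f(x)^\top f(x^-)\big)^2,
\label{eq:loss}
\end{equation}
over all non-negative encoders $f:\gX\to\R_+^k$. We write $[m]=\{1,\dots,m\}$, and $e_j$ for the $j$-th standard basis vector.

\subsection{The Route through Rotations}
\label{sec:route}

\citet{wang2024} rewrite Eq.~\eqref{eq:loss} as a symmetric NMF problem for the normalized co-occurrence matrix $\bar A$, and exhibit an exact factorization $\bar A=\Phi\Phi^\top$. Their uniqueness argument, the simplest earlier one we know of, then needs four facts.
\begin{enumerate}
\item[(a)] The matrix $\bar A$ has rank $k$.
\item[(b)] Under this rank condition, every exact factor with $k$ columns equals $\Phi T$ for an orthogonal $T$ \citep[Lemma~1]{paul2016}. To prove this, one shows that the two factors have the same column space, solves for $T$, and cancels $\Phi$ with a left inverse.
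\item[(c)] The unique samples force $T\geq0$.
\item[(d)] A non-negative matrix with a non-negative inverse is a scaled permutation matrix \citep{minc1988}.
\end{enumerate}
The proof below omits (a) and (b), and the non-negativity in (c) holds by definition. Of (d), it keeps only a special case, which it proves by counting. Appendix~\ref{app:related} compares other proofs and credits the ingredients.

\section{Theoretical Properties by Counting}

\subsection{Assumptions}

There are $m$ latent classes $c\in[m]$, each with $\gP(c)>0$. The following are Assumptions~1 and~3 of \citet{wang2024}. The first goes back to \citet{arora2019}.

\begin{assumption}[Positive generation]
\label{as:pos}
For all $x,x'\in\gX$, $\gP(x,x')=\sum_c\gP(c)\gP(x|c)\gP(x'|c)$.
\end{assumption}

\begin{assumption}[Unique samples]
\label{as:unique}
Each class $c$ has a sample $x_c\in\gX$ with $\gP(c|x_c)=1$.
\end{assumption}

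The representation to be recovered is $\phi:\gX\to\R_+^m$, with coordinates
\[
\phi_c(x)=\frac{\gP(c|x)}{\sqrt{\gP(c)}}.
\]

\subsection{Optimal Representations}
\label{sec:optimal}

The loss asks an encoder to reproduce the similarities of $\phi$, and nothing else.

\begin{theorem}
\label{thm:gram}
Under Assumption~\ref{as:pos}, with $k\geq m$, an encoder $f:\gX\to\R_+^k$ minimizes $\gL$ if and only if
\begin{equation}
f(x)^\top f(x')=\phi(x)^\top\phi(x')\qquad\text{for all }x,x'\in\gX.
\label{eq:gram}
\end{equation}
\end{theorem}

\begin{proof}
By Bayes' rule, Assumption~\ref{as:pos} says that $\gP(x,x')=\gP(x)\gP(x')\,\phi(x)^\top\phi(x')$. Substituting this into Eq.~\eqref{eq:loss} and completing the square gives
\begin{equation}
\gL(f)=\gL(\phi)+\E_{x,x^-}\big(f(x)^\top f(x^-)-\phi(x)^\top\phi(x^-)\big)^2.
\label{eq:square}
\end{equation}
The last term vanishes exactly when Eq.~\eqref{eq:gram} holds. It does vanish for the non-negative encoder $\phi$, padded with zeros if $k>m$.
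\end{proof}

\subsection{Feature Identifiability}
\label{sec:ident}

We now prove the main theorem. The idea is that no two of the samples $x_1,\dots,x_m$ can activate the same coordinate, and there are just enough coordinates for each to have one.

\begin{theorem}[Identifiability; Theorem~5 of \citealp{wang2024}]
\label{thm:main}
Under Assumptions~\ref{as:pos} and~\ref{as:unique}, with $k=m$, an encoder $f:\gX\to\R_+^m$ minimizes $\gL$ if and only if there is a permutation $\sigma$ of $[m]$ such that
\[
f_{\sigma(c)}(x)=\phi_c(x)\qquad\text{for all }c\in[m],\ x\in\gX.
\]
\end{theorem}

\begin{proof}
Every such encoder satisfies Eq.~\eqref{eq:gram}, so it is a minimizer. Conversely, let $f$ be a minimizer and put $u_c=\sqrt{\gP(c)}\,f(x_c)\geq0$. Since $\sqrt{\gP(c)}\,\phi(x_c)=e_c$, Eq.~\eqref{eq:gram} gives
\begin{equation}
u_c^\top u_d=e_c^\top e_d
\qquad\text{and}\qquad
u_c^\top f(x)=\phi_c(x).
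\label{eq:probe}
\end{equation}
By the first identity, $u_1,\dots,u_m$ are orthogonal unit vectors. As they are non-negative, their supports are disjoint. But $m$ disjoint non-empty subsets of $[m]$ are singletons, so $u_c=e_{\sigma(c)}$ for a permutation $\sigma$. The second identity now reads $f_{\sigma(c)}(x)=\phi_c(x)$.
\end{proof}

Thus any two minimizers differ by a permutation alone, which gives identifiability in the sense of Definition~1 of \citet{wang2024}. They are also disentangled, since each coordinate is a fixed multiple of a single class posterior.

\textbf{Remark.} Fact (b) of Section~\ref{sec:route} is not used implicitly. We never ask whether the $u_c$ span $\R^m$ or whether $f$ is a linear function of $\phi$. Moreover, the uniqueness argument uses Eq.~\eqref{eq:gram} only for the $m|\gX|$ pairs $(x_c,x)$, whereas (b) starts from all $|\gX|^2$ pairs.

\subsection{Downstream Generalization}

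Suppose that the observed labels $y$ partition the latent classes into sets $\mathcal C_y$. For any minimizer $f$, put $w_y=\sum_{c\in\mathcal C_y}\gP(c)f(x_c)$. The second identity in Eq.~\eqref{eq:probe} gives
\[
w_y^\top f(x)=\sum_{c\in\mathcal C_y}\gP(c|x)=\gP(y|x),
\]
so the linear classifier with these weights is Bayes optimal. For $f=\phi$, it is the classifier in Theorem~6 of \citet{wang2024}.

\section{Extension to Broader Settings}
\label{sec:ext}

Following \citet{wang2024}, Theorem~\ref{thm:main} takes $k=m$ and a finite $\gX$. We now lift each convention in turn. The proofs are in Appendix~\ref{app:proofs}.

\textbf{Wider Encoders.} When $k>m$, the supports of the $u_c$ are still disjoint, but they need not be singletons. This is the only new freedom.

\begin{theorem}
\label{thm:wide}
Under Assumptions~\ref{as:pos} and~\ref{as:unique}, with $k\geq m$, the minimizers of $\gL$ are exactly the encoders $f(x)=\sum_c\phi_c(x)u_c$, where $u_1,\dots,u_m\in\R_+^k$ are unit vectors with disjoint supports.
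\end{theorem}

Disentanglement therefore holds at every width $k\geq m$: each coordinate is zero or a positive multiple of one posterior. Uniqueness does require $k=m$, even if inactive coordinates are deleted. For example, replacing the coordinate $\phi_1$ by the two coordinates $\frac35\phi_1$ and $\frac45\phi_1$ gives another minimizer.

\textbf{General Sample Spaces.} Let $\gX$ be any measurable space, and read Assumption~\ref{as:pos} as an identity of measures. Encoders are measurable, and we set $\gL(f)=+\infty$ if the second expectation in Eq.~\eqref{eq:loss} is infinite. Posteriors are now defined only almost everywhere, so Assumption~\ref{as:unique} takes the form
\begin{equation}
\operatorname*{ess\,sup}_x\,\gP(c|x)=1\qquad\text{for every }c\in[m].
\label{eq:esssup}
\end{equation}
For finite $\gX$, this is the same assumption as before.

\begin{theorem}
\label{thm:general}
Under Assumption~\ref{as:pos} and Eq.~\eqref{eq:esssup}, with $k=m$, the minimizers of $\gL$ are exactly the non-negative encoders that agree almost everywhere with a fixed coordinate permutation of $\phi$.
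\end{theorem}

\section{Conclusion}

Identifiability of NCL follows from completing a square and counting coordinates. The loss fixes all similarities, non-negativity puts the unique samples on distinct axes, and the similarity to a sample on an axis reveals the corresponding coordinate. No uniqueness theory for matrix factorizations is needed.

\appendix

\section{Related Work}
\label{app:related}

The closest work is \citet{wang2024}, from which we take the model, the representation $\phi$ and the statement of Theorem~\ref{thm:main}.

\textbf{Relationship to Symmetric NMF.} Assumption~\ref{as:unique} is the separability condition of NMF \citep{donoho2003,arora2012}. In matrix form, the uniqueness in Theorem~\ref{thm:main} predates NCL. \citet[Theorem~2.2]{mao2017} prove it for mixed membership models with pure nodes. Their deduction is short, but it invokes the criterion of \citet{huang2014}, which characterizes unique full-rank factorizations through self-dual simplicial cones. These cones are the orthogonal images of the non-negative orthant, so the criterion expresses fact (b) geometrically. \citet{kalofolias2012} give a geometric algorithm that factors exactly the kind of matrix arising here, namely one with a diagonal principal submatrix of the same rank.

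\textbf{Relationship to Two-sided Separability.} \citet[Corollary~3]{wangyuan2026} treat asymmetric factorizations with both factors separable. They recover the factors from the pure rows and columns, much as the second identity in Eq.~\eqref{eq:probe} does. They deduce uniqueness, however, from a general tensor theorem that rests on the Lovitz--Petrov splitting theorem and the facet structure of polyhedral cones.

\textbf{Relationship to Contrastive Learning Theory.} The completion of the square in Eq.~\eqref{eq:square} is due to \citet{haochen2021}, and \citet{johnson2023} phrase it in terms of the ratio $\gP(x,x')/(\gP(x)\gP(x'))$. Our Theorem~\ref{thm:gram} merely condenses the computations in Theorems~2 and~3 of \citet{wang2024}. The idea of extracting posterior information from contrastive scores against fixed landmark samples appears in \citet{tosh2020}.

\textbf{Origin of the Counting Step.} Disjointness of supports is the textbook reason why a non-negative orthogonal matrix is a permutation matrix. \citet{pokle2022} apply that fact to the weights of a contrastively trained ReLU layer. We apply it directly to the features of the unique samples, which is what makes facts (a) and (b) unnecessary.

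\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:wide}}

\begin{proof}
An encoder of the stated form is non-negative and satisfies Eq.~\eqref{eq:gram}, so it is a minimizer. Conversely, let $f$ be a minimizer and put $u_c=\sqrt{\gP(c)}\,f(x_c)$. The derivation of Eq.~\eqref{eq:probe} holds for every $k\geq m$, so the $u_c$ are non-negative unit vectors with disjoint supports, and
\[
\Big\|f(x)-\sum_c\phi_c(x)u_c\Big\|^2
=\|f(x)\|^2-2\|\phi(x)\|^2+\|\phi(x)\|^2.
\]
This is zero by Eq.~\eqref{eq:gram} with $x'=x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
The law of a positive pair has the bounded density $\phi(x)^\top\phi(x')$ with respect to $\gP\otimes\gP$. Hence Eq.~\eqref{eq:square} still holds, and the minimizers are the encoders that satisfy Eq.~\eqref{eq:gram} for almost every pair. These include all encoders in the statement.

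Let $f$ be any minimizer. It is integrable, because non-negativity and Tonelli's theorem give
\[
(\E_x f_j(x))^2\leq\E_{x,x^-}f(x)^\top f(x^-)=1.
\]
By Eq.~\eqref{eq:esssup}, each set $S_{c,n}=\{x:\gP(c|x)>1-1/n\}$ has positive probability. We replace the unique samples by averages over these sets:
\[
u_{c,n}=\sqrt{\gP(c)}\;\E[f(x)\mid x\in S_{c,n}],\qquad
v_{c,n}=\sqrt{\gP(c)}\;\E[\phi(x)\mid x\in S_{c,n}].
\]
Since the posteriors sum to one, $v_{c,n}\to e_c$ as $n\to\infty$. Averaging Eq.~\eqref{eq:gram} in both arguments, and in one argument, gives
\[
u_{c,n}^\top u_{d,n}=v_{c,n}^\top v_{d,n}
\qquad\text{and}\qquad
u_{c,n}^\top f(x)=v_{c,n}^\top\phi(x)
\]
for all $c,d,n$ and all $x$ outside a single null set. The first identity with $d=c$ shows that the $u_{c,n}$ are bounded. Along a common subsequence, they therefore converge to vectors $u_c\in\R_+^m$ that satisfy Eq.~\eqref{eq:probe} outside that null set. The count in the proof of Theorem~\ref{thm:main} now gives $u_c=e_{\sigma(c)}$ for a permutation $\sigma$, and hence $f_{\sigma(c)}=\phi_c$ almost everywhere.
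\end{proof}

\end{document}
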